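# A Proximity Theorem for Posterior Means in Collective Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheldon et al. (2013) found in experiments that a convex relaxation of MAP inference in collective graphical models (CGMs) nearly reproduces the posterior mean. We prove that the two differ by a bounded number of individuals. The bound depends only on which counts are observed. It holds for every individual model, population size and data set, under exact, Poisson or Gaussian observations. It follows from a general theorem that extends the Cook–Gerards–Schrijver–Tardos proximity bound for integer programs from optima to conditional means, losing only an absolute constant. The same theorem determines, up to a factor linear in the degrees of freedom, the worst-case distance between the maximum likelihood and minimum variance unbiased estimates in any log-linear model. For a four-node tree with $L$ states, the worst-case error of the relaxation is $2^{\Theta(L)}$, and no polynomial-time algorithm guarantees error $2^{L/4}$ unless P=NP.

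## 1. Introduction

A collective graphical model (Sheldon & Dietterich, 2011) describes $M$ independent individuals who are seen only through aggregate counts, such as census tables or surveys of migrating birds. To learn the individual model by EM, one needs the posterior mean of the hidden count tables. Sheldon et al. (2013) proved that exact inference is NP-hard even on trees. They proposed a convex relaxation of the MAP problem, obtained by allowing fractional counts and applying Stirling's formula, and used its solution in place of the mean. In their experiments this worked so well that they conjectured, informally, that the relaxed solution is extremely close to the true mean. Their guiding example was the binomial distribution, whose mean and mode are within one of each other for all parameters.

There are reasons to doubt that such a uniform statement survives in general. Posterior counts fluctuate by about $\sqrt M$, so concentration alone cannot give an error that is independent of $M$. A Laplace expansion does better when all expected counts are large, but real tables mix huge counts with nearly empty cells. Integrality can also split the posterior into well-separated clusters.

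Our first contribution is a limit on what any efficient method can achieve. On a tree with four nodes and $L$ states per node, it is NP-hard to approximate the posterior mean to within $2^{L/4}$ individuals (Theorem 1).

Our second and main contribution is that the binomial analogy nevertheless holds for every CGM. The posterior mean differs from the relaxed solution by a combination of *circuits*, the minimal integer moves between tables, whose total weight is linear in the dimension (Theorem 2). If $T$ tables with $d$ entries in total are observed, the error summed over all cells is at most $(T+1)^{O(d)}$ (Theorem 3). There is no assumption on the graph, the potentials, the population size or the data. It follows that the objective optimized by MAP-EM reproduces all log-likelihood ratios with an error that does not grow with $M$.

Our final contribution is to show that circuits are the right measure of the error. For every log-linear model, the worst-case error is at least one eighth of the longest circuit (Theorem 4). On the four-node tree it is $2^{\Theta(L)}$. By Theorem 1, the relaxation is therefore optimal there among efficient methods, up to the constant in the exponent.

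## 2. Related Work

Sun et al. (2015) and Singh et al. (2020) developed message-passing algorithms for the relaxation, the latter by relating it to entropic optimal transport. Liu et al. (2014) gave a Gaussian approximation that is justified as $M\to\infty$ with the model fixed.

With exact observations, the posterior is the conditional distribution of a log-linear model given its sufficient statistics. Haberman (1974) proved asymptotic normality of such distributions. Takayama et al. (2018) showed that the normalized conditional mean converges to the fitted values when the margins grow along a ray. Mano & Takayama (2025) substitute fitted values for conditional means in a sequential sampler. For two-way tables, Barvinok (2010) and Duan et al. (2026) relate random tables to solutions of convex programs. Darroch (1964) proved a uniform mean–mode bound in one dimension, for sums of independent Bernoulli variables. We know of no earlier bound for general log-linear models or CGMs that is uniform in the sample size, the parameters and the data.

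Uniform bounds are classical for *optima*. Cook et al. (1986) bounded the distance between the optima of an integer program and its linear relaxation by the dimension times the largest subdeterminant. Hochbaum & Shanthikumar (1990) extended this to separable convex objectives, and Lemma 1 below adapts their argument. These results do not control the mean.

The rest of our proof combines three known devices:

- Near-optimal lattice points that agree modulo two must be close to each other. Aggarwal et al. (2015) use this for the closest vector problem.
- Weighted projections have a determinantal expansion (Ben-Tal & Teboulle, 1990).
- Reversible moves give identities for expectations (Stein, 1986).

Our hardness proof amplifies the reduction of Sheldon et al. (2013). It encodes linear equations in three-way tables, in the spirit of De Loera & Onn (2006).

## 3. Problem Statement

**Generative Model.** The individual model is a distribution $p$ on $[L]^N$, with any graph structure. We draw $M$ independent individuals and let $n_j$ be the number with configuration $j$. We observe $T\ge1$ marginal tables, possibly with missing entries, for a total of $d\ge 1$ counts. Count $i$ is $n_i=\sum_{j\in S_i}n_j$ for a set $S_i$ of configurations. Independently for each $i$, it is reported in one of three ways:
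$$y_i=n_i,\qquad y_i\sim\mathrm{Pois}(\alpha_i n_i),\qquad y_i\sim \mathrm{Normal}(n_i,\sigma_i^2).$$
We assume that the data $y$ have positive likelihood.

**General Form.** It is no harder to treat a wider class. Let $J$ be a finite set of *types* with rates $\lambda_j>0$. A rate of zero will mean that the type is deleted. Let $A$ and $b$ be an integer matrix and vector such that
$$P=\{n\in\mathbb R_{\ge0}^J: An=b\}$$
is bounded. Let $O$ index the noisy counts, with sets $S_i\subseteq J$.

Put $I=J\sqcup O$, and $S_j=\{j\}$ for $j\in J$. We regard every $z\in\mathbb R^J$ also as a vector in $\mathbb R^I$, by setting $z_i=\sum_{j\in S_i}z_j$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer only to the coordinates in $J$. Let $k$ be the largest number of sets $S_i$, $i\in I$, that contain a single type. Thus $k=1$ when there is no noise.

Call $f:[0,\infty)\to\mathbb R\cup\{+\infty\}$ *admissible* if it is $C^2$ on $(0,\infty)$, $f(0)=\lim_{t\downarrow0}f(t)$, $f''$ is nonnegative and nonincreasing, and $t^2f''(t)$ is nondecreasing. An admissible function is either affine or has $f''>0$ everywhere. In the second case
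$$|\log f''(t)-\log f''(t')|\le 2\,|\log t-\log t'|\qquad(t,t'>0). \tag{1}$$

Each $i\in O$ has an admissible function $f_i$. For $j\in J$ put $f_j(t)=\log\Gamma(t+1)-t\log\lambda_j$. This is admissible too, and
$$f_j''(t)=\sum_{u\ge1}(t+u)^{-2}\ge \frac1{t+1}. \tag{2}$$
The *posterior* is
$$\mu(n)\propto e^{-F(n)},\qquad F(n)=\sum_{i\in I}f_i(n_i),$$
on the set $\Omega=\{n\in P\cap\mathbb Z^J:F(n)<\infty\}$, which we assume is nonempty. We write $\mathbb E$ for expectation under $\mu$.

A CGM has this form with $\lambda=p$ and $k\le T+1$. The equations $An=b$ impose the total $M$ and the exact counts. The negative log-likelihoods $\alpha_it-y_i\log t$ and $(t-y_i)^2/2\sigma_i^2$ are admissible.

**The Relaxation.** Let $n^*$ be the minimizer over $P$ of
$$F_0(n)=\sum_{j\in J}\big(n_j\log (n_j/\lambda_j)-n_j\big)+\sum_{i\in O}f_i(n_i). \tag{3}$$
It exists by compactness and is unique by strict convexity.

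Suppose the individual model is a tree and node tables are observed. Minimizing (3) over all full tables with given edge tables replaces the entropy by the Bethe entropy. So the edge tables of $n^*$ are exactly the solution of the polynomial-size program (8) of Sheldon et al. (2013).

**Circuits.** Let $W=\ker A$, $r=\dim W$ and $\mathcal L=W\cap\mathbb Z^J$. A *circuit* is a nonzero $g\in\mathcal L$ with relatively prime entries such that
$$\{z\in W: z_i=0\text{ for all }i\in I\text{ with }g_i=0\}=\mathbb Rg .$$
Deleting a type, or making a noisy count exact or unobserved, can only remove circuits.

We use the conformal decomposition theorem (Rockafellar, 1969). It states that every $z\in W$ is a sum $\sum_g t_gg$ of at most $r$ circuits, with $t_g>0$ and $|z_i|=\sum_gt_g|g_i|$ for all $i\in I$. In particular,
$$\|z\|_{\mathcal C}=\min\Big\{\sum_g|t_g| : z=\sum_g t_g\,g\Big\}$$
is a norm on $W$. Any other norm satisfies $\|z\|\le\|z\|_{\mathcal C}\max_g\|g\|$.

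Throughout, $C$ denotes an absolute constant whose value may change from line to line.

## 4. Computational Complexity

We first ask how accurately an efficient algorithm can compute the posterior mean. As in Sheldon et al. (2013), counts are written in binary. The *star* is the tree with a hidden center $X_0$ and three leaves whose node tables are observed.

**Theorem 1.** *Unless P=NP, no polynomial-time algorithm approximates the entries of the posterior mean tables of the star to within $2^{L/4}$. This holds for exact observations and for Poisson observations.*

*Proof.* Consider a system of equations, each of which sets a sum of distinct variables equal to a constant. Suppose the equations have three colors, and no variable occurs in two equations of the same color.

Such a system defines a star. The center has one state, or type, for each variable, and one null type. Leaf $c$ has one state for each equation of color $c$, and a default state. A type sends leaf $c$ to the equation of color $c$ that contains it, or to the default state if there is none. We observe the right-hand sides, with default counts that bring each total to $M$. If the variables sum to at most $M$ in every solution, then the tables consistent with the data are exactly the nonnegative integer solutions.

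For even $m$, the *doubling system* consists of the equations
$$a_t+a_t'+a_{t+1}=2^t,\qquad a_t'+a_t''=2^{t-1},\qquad a_t+a_t''=2^{t-1}\qquad(1\le t\le m). \tag{4}$$
Their colors are $(1,2,3)$ for odd $t$ and $(2,1,3)$ for even $t$. Each value $a_1\in\{0,1\}$ extends to a unique solution, and $a_{m+1}=2^ma_1$. The variable $a_1$ occurs in no equation of color 2.

Now take an instance of exact 3-dimensional matching on three sets of size $q$. This problem is NP-complete (Karp, 1972). Introduce a variable $z_e$ for each triple and $w_u$ for each element. For each element $u$, add the equation $w_u+\sum_{e\ni u}z_e=1$, colored by the set that contains $u$.

Let $u_1,\dots,u_q$ be the elements of the first set. Introduce $v_1,\dots,v_{q-1}$, put $v_q=a_1$, and add
$$w_{u_t}+v_t=1\quad(t\le q,\ \text{color }2),\qquad v_t+w_{u_{t+1}}=1\quad(t<q,\ \text{color }3).$$
These equations force $w_{u_t}=1-a_1$ for all $t$. So there is always a solution with $a_1=0$, and there is one with $a_1=1$ exactly when a perfect matching exists.

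Take $m=2q^4$ and $M=2^{m+3}$, so that $L=3m+O(q^3)$. Give the type $a_{m+1}$ prior weight $(2L)^8$ and all other types weight 1. Sequences of $M$ individuals with $a_{m+1}=0$ have total weight at most $L^M$. A single sequence with $a_{m+1}=M/8$ has weight $(2L)^M$. Hence the posterior mean of $a_{m+1}$ is 0 if there is no matching, and at least $0.11M$ if there is one. For large $q$ we have $2^{L/4}\le M/20$, so the stated accuracy separates the two cases.

For Poisson observations, let $b_i$ be the exact counts above, and take $\alpha=M^3$ and $y_i=\alpha b_i$. Relative to its value at $n_i=b_i$, the likelihood of a count $n_i\ne b_i$ is at most
$$\exp\!\big(-\alpha(\sqrt{n_i}-\sqrt{b_i})^2\big)\le e^{-M^2/4}.$$
So sequences that violate an equation have total weight at most $(2L)^{9M}e^{-M^2/4}\le2^{-M}$, while the others have total weight at least 1. The posterior mean changes by less than 1. □

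## 5. Accuracy of Approximate MAP Inference

By Theorem 1, we must expect an error that grows quickly with the number of observed counts. We now show that it depends on nothing else.

**Theorem 2.** *In the general form of Section 3,*
$$\|\mathbb E[n]-n^*\|_{\mathcal C}\le C\,k\,r .$$
*Moreover, every mode of $\mu$ is within $3r$ of $n^*$ in the same norm.*

Without noise, Cramer's rule bounds the entries of a circuit by the largest absolute subdeterminant $\Delta$ of $A$. So for independent Poisson variables with arbitrary rates,
$$\big\|\mathbb E[n\mid An=b]-n^*\big\|_\infty\le C\,r\,\Delta . \tag{5}$$
In the log-linear model with design matrix $A$, the two vectors in (5) are the minimum variance unbiased estimate and the extended maximum likelihood estimate of the cell means.

Now put $\lambda_j=e^{-\beta w_j}$ and let $\beta\to\infty$. The two vectors tend to the integer and fractional minimizers of $w\cdot n$, when these are unique. Thus (5) contains the bound of Cook et al. (1986) for such programs as a limiting case, up to the constant $C$.

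**Theorem 3.** *In every CGM with $T$ observed tables and $d$ observed counts, for all $p$, $M$, $y$ and noise parameters,*
$$\big\|\mathbb E[n\mid y]-n^*\big\|_1\le K:=C\,(d+2)\,2^d\,(T+1)^{(d+3)/2}.$$
*The same bound therefore holds for every node, edge or clique table.*

*Proof.* Merge configurations that lie in exactly the same sets $S_i$. Both the posterior mean and $n^*$ divide a merged count in proportion to $p$, so merging does not change the $\ell_1$ distance. Afterwards $r<|J|\le2^d$.

Form the 0/1 matrix whose $d+1$ rows are the total and the observed counts. Each column has at most $T+1$ ones. A circuit, restricted to its support in $J$, spans the kernel of a submatrix. Hence it has at most $d+2$ nonzero entries in $J$. By Cramer's rule and Hadamard's inequality, each is at most $(T+1)^{(d+1)/2}$ in absolute value. Now apply Theorem 2 with $k\le T+1$. □

Designs with short circuits give much smaller bounds. If just two node tables are observed, with or without noise, the circuits are cycles in a flow network and have entries $0,\pm1$. Each entry of the joint table of those two variables then has error $O(L^2)$.

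**Outline of the Proof of Theorem 2.** We may assume $r\ge1$. We absorb affine functions $f_i$ into the rates, so that every $f_i''$ is positive. This does not increase $k$ or add circuits.

Divide $\Omega$ into its classes modulo $2\mathcal L$. There are at most $2^r$ classes. Fix a minimizer of $F$ in each, and let $\hat n$ be the minimizer in the class of $n$. We will construct a vector $D(n)\in W$, a damped Newton step, and write
$$n-n^*=(\hat n-n^*)+D(n)+\big(n-\hat n-D(n)\big). \tag{6}$$
The first term is always short (Lemma 1). The second carries the fluctuations of order $\sqrt M$, but its mean is short (Lemma 4). The third is short on average (Lemmas 2 and 5).

**Modes of the Classes.** We begin with the first term.

**Lemma 1.** *For every $n\in\Omega$, $\|\hat n-n^*\|_{\mathcal C}\le3r$.*

*Proof.* Take a conformal decomposition $\hat n-n^*=\sum t_gg$, and suppose that $t_g\ge3$ for some $g$. For $0\le t\le3$, the points $\hat n-tg$ and $n^*+tg$ lie between $n^*$ and $\hat n$ in every coordinate of $I$. So they belong to $P$, and $F$ and $F_0$ are finite there. We claim that
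$$F(\hat n)-F(\hat n-2g)\ \ge\ F_0(\hat n-g)-F_0(\hat n-3g)\ \ge\ F_0(n^*+2g)-F_0(n^*).$$

Both inequalities hold coordinate by coordinate. The second follows from convexity, because $(\hat n_i-3g_i-n_i^*)g_i\ge0$. For $i\in O$, the first also follows from convexity. For $j\in J$ with $g_j\ne0$, use
$$\int_a^{a'}\log t\,dt\ \le\ \log\frac{a'!}{a!}\ \le\ \int_{a+1}^{a'+1}\log t\,dt\qquad(a<a').$$
Apply the left bound if $g_j>0$ and the right bound if $g_j<0$. Then shift the interval of integration, using $|g_j|\ge1$ and the monotonicity of the logarithm.

The last expression in the claim is positive, since $n^*$ is the unique minimizer. This contradicts the minimality of $\hat n$ in its class. Hence every $t_g<3$. □

Any mode of $\mu$ can be chosen as the minimizer in its class, so Lemma 1 proves the second assertion of Theorem 2.

Next we show that $n$ is usually close to $\hat n$ on the scale set by the curvature of $F$. For $n\in\Omega$ and $i\in I$, define
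$$s_i=n_i+1,\qquad h_i=f_i''(s_i),\qquad \delta_i=n_i-\hat n_i,$$
$$e_i=f_i(n_i)+f_i(\hat n_i)-2f_i\Big(\frac{n_i+\hat n_i}2\Big)\ge0,\qquad Q=\sum_{i\in I}e_i .$$
Call $i$ *near* if $|\delta_i|\le s_i/2$, and *far* otherwise.

**Lemma 2.** *We have $\mathbb E[Q]\le2r$. Moreover, for every $n\in\Omega$,*
$$h_i\delta_i^2\le9e_i\ \text{ for near } i,\qquad\qquad \sum_{i\text{ far}}|\delta_i|\le40\,kQ. \tag{7}$$

*Proof.* The midpoint $\bar n=(n+\hat n)/2$ is an integer point and belongs to $\Omega$. Since $F(\hat n)\le F(n)$, we have $F(\bar n)\le F(n)-Q/2$. That is,
$$\mu(n)\,e^{Q/2}\le\mu(\bar n).$$
The map $n\mapsto\bar n$ is injective on each class. Summing over $n$ gives $\mathbb E[e^{Q/2}]\le2^r$, and Jensen's inequality gives $\mathbb E[Q]\le2r$.

Since $f_i''$ is nonincreasing,
$$e_i\ge\tfrac14\,\delta_i^2\,f_i''\big(\max(n_i,\hat n_i)\big)\qquad\text{whenever }\delta_i\ne0.$$
For near $i$ the maximum is at most $3s_i/2$, so (1) gives $e_i\ge h_i\delta_i^2/9$.

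For $j\in J$, the same inequality and (2) give $\delta_j^2\le8(n_j+\hat n_j)e_j$. By Cauchy–Schwarz, every $i\in I$ satisfies
$$\delta_i^2\le 8(n_i+\hat n_i)\sum_{j\in S_i}e_j .$$
If $i$ is far, then $n_i+\hat n_i\le5|\delta_i|$, so $|\delta_i|\le40\sum_{j\in S_i}e_j$. Each type lies in at most $k$ sets, and (7) follows. □

**Expansion in Circuits.** Give $\mathbb R^I$ the inner product $\langle z,z'\rangle=\sum_ih_iz_iz_i'$, and put $V_g=\langle g,g\rangle$. Both depend on $n$. From now on, sums over circuits include one member of each pair $\pm g$. The *support* of $g$ is $\{i\in I:g_i\ne0\}$.

**Lemma 3.** *There are functions $c_g=c_g(h)>0$ such that the orthogonal projection of $\mathbb R^I$ onto $W$ is $z\mapsto\sum_gc_g\langle g,z\rangle g$. Consequently*
$$\sum_gc_gV_g=r,\qquad \sum_gc_g\langle g,z\rangle^2\le\langle z,z\rangle,\qquad \sum_gc_gh_ig_i^2\le1 . \tag{8}$$
*If $h'$ agrees with $h$ outside the support of $g$, then*
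$$|\log c_g(h')-\log c_g(h)|\le\sum_i|\log h_i'-\log h_i|. \tag{9}$$

*Proof.* Let the columns of the $I\times r$ matrix $B$ be a basis of $W$, and let $H=\mathrm{diag}(h)$. The projection is $B(B^\top HB)^{-1}B^\top H$. For $R\subseteq I$, let $B_R$ consist of the rows in $R$, and put $h^R=\prod_{i\in R}h_i$. The Cauchy–Binet formula gives
$$\det(B^\top HB)=\sum_{|R|=r}h^R\det(B_R)^2,\qquad \mathrm{adj}(B^\top HB)=\sum_{|R|=r-1}h^R\,w_Rw_R^\top ,$$
where $w_R$ is the vector of signed maximal minors of $B_R$.

The vector $w_R$ is nonzero exactly when $B_R$ has rank $r-1$, and it then spans $\ker B_R$. In that case $Bw_R$ is a multiple of a circuit that vanishes on $R$. Every circuit arises in this way. Collecting terms gives
$$B(B^\top HB)^{-1}B^\top=\sum_gc_g\,gg^\top .$$

The numerator of $c_g$ involves only those $h_i$ with $g_i=0$. The denominator has nonnegative coefficients and degree at most one in each $h_i$. This proves (9).

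The first statement in (8) computes the trace of the projection. The second says that the projection is a contraction. The third is the second applied to a coordinate vector. □

Because $g$ is integral, $|g_i|\le g_i^2$. Also $s_i\ge s_j$ for $j\in S_i$, and $h_j\ge1/(n_j+2)\ge1/(2s_j)$ by (2). Therefore
$$\sum_{i\in I}\frac{|g_i|}{s_i}\le k\sum_{j\in J}\frac{|g_j|}{s_j}\le2kV_g. \tag{10}$$

Put $v=1/(100k)$, and call $g$ *short at $n$* if $V_g\le v$. By (10), a short circuit has $s_i\ge50|g_i|$ for all $i$. In particular, a type $j$ in the support of some short circuit has $n_j\ge49$. For such a type, (8) gives $\sum_gc_gg_j^2\le n_j+2\le2n_j$. Since $|g_i|\le\sum_{j\in S_i}g_j^2$, we obtain
$$\sum_{g\text{ short}}c_g|g_i|\le2s_i\qquad(i\in I). \tag{11}$$

**The Newton Step.** Let $\chi$ equal 1 on $[0,v/4]$, equal 0 on $[v/2,\infty)$, and be linear in between. Let $\psi(t)=\mathrm{sgn}(t)(1-e^{-|t|})$. This function is 1-Lipschitz, with $|\psi|\le1$ and $|\psi(t)-t|\le t^2/2$. Define
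$$\varphi_g(n)=c_g\,\chi(V_g),\qquad \gamma_g(n)=\sum_{i:\,g_i\ne0}g_if_i'(n_i),\qquad D(n)=\sum_{g\text{ short}}\varphi_g(n)\,\psi(\gamma_g(n))\,g .$$
The product $\varphi_g\psi(\gamma_g)$ is read as zero when $g$ is not short. We set $\varphi_g=\mu=0$ outside $\Omega$.

**Lemma 4.** $\|\mathbb E[D(n)]\|_{\mathcal C}\le Ckr$.

*Proof.* Fix a circuit $g$. If $g$ is short at $n$, then $n\pm g\in\Omega$, because all coordinates in the support of $g$ stay positive. By (1) and (10),
$$\sum_i\big|\log h_i(n\pm g)-\log h_i(n)\big|\le3\sum_i\frac{|g_i|}{s_i}\le6kV_g\le0.06 .$$
Only coordinates in the support of $g$ change. So the step from $n$ to $n\pm g$ changes $V_g$ by a factor of at most $e^{6kV_g}$, and by (9) the same is true of $c_g$.

It follows that $g$ is short at $n$ whenever $\varphi_g(n)\neq0$ or $\varphi_g(n-g)\ne0$. Since $\chi$ is $(4/v)$-Lipschitz, every $n\in\Omega$ satisfies
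$$|\varphi_g(n)-\varphi_g(n-g)|\le Ck\,c_gV_g , \tag{12}$$
with the right side evaluated at $n$.

Let $\rho_\pm(n)=\min\{1,\mu(n\pm g)/\mu(n)\}$ be the Metropolis acceptance probabilities. Since $\mu(n)\rho_+(n)=\min\{\mu(n),\mu(n+g)\}$, a shift of the summation variable gives
$$\mathbb E[\varphi_g(n)\rho_+(n)]=\mathbb E[\varphi_g(n-g)\rho_-(n)].$$
Together with (12), this yields $\big|\mathbb E[\varphi_g\,(\rho_--\rho_+)]\big|\le Ck\,\mathbb E[c_gV_g]$.

When $g$ is short at $n$, Taylor's theorem and (1) give
$$|F(n\pm g)-F(n)\mp\gamma_g(n)|\le CV_g.$$
The map $t\mapsto\min(1,e^{-t})$ is 1-Lipschitz, and $\psi(t)=\min(1,e^t)-\min(1,e^{-t})$. Hence $|\rho_--\rho_+-\psi(\gamma_g)|\le CV_g$. We conclude that
$$\big|\mathbb E[\varphi_g\,\psi(\gamma_g)]\big|\le Ck\,\mathbb E[c_gV_g].$$
Now sum over $g$ and use $\sum_gc_gV_g=r$. □

**Lemma 5.** *For every $n\in\Omega$, $\|n-\hat n-D(n)\|_{\mathcal C}\le Ck(r+Q)$.*

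*Proof.* The quantities $s_i$, $h_i$, $c_g$, $V_g$ and $\varphi_g$ are all evaluated at $n$. Since $\delta=n-\hat n$ lies in $W$, Lemma 3 gives
$$\delta=\sum_gc_g\langle g,\delta\rangle g.$$
We turn this sum into $D(n)$ in four steps, and bound the total change in the coefficients at each step. Put $\eta_g=\sum_{i\text{ near}}h_ig_i\delta_i$.

*Step 1: replace $\langle g,\delta\rangle$ by $\eta_g$.* By (8) and (7), the cost is at most
$$\sum_{i\text{ far}}|\delta_i|\sum_gc_gh_i|g_i|\le40kQ.$$

*Step 2: replace $\eta_g$ by $\psi(\eta_g)$.* Apply (8) to the restriction of $\delta$ to the near coordinates. The cost is at most
$$\tfrac12\sum_gc_g\eta_g^2\le\tfrac12\sum_{i\text{ near}}h_i\delta_i^2\le5Q.$$

*Step 3: replace $c_g$ by $\varphi_g$.* Since $1-\chi(V)\le4V/v$, the cost is at most $(4/v)\sum_gc_gV_g=400kr$. Only short circuits now remain.

*Step 4: replace $\psi(\eta_g)$ by $\psi(\gamma_g(n))$.* First consider the short circuits whose support contains a far coordinate. By (11) and (7), together they cost at most
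$$2\sum_{i\text{ far}}2s_i\le8\sum_{i\text{ far}}|\delta_i|\le320kQ.$$

Now let $g$ be a short circuit whose support contains only near coordinates. For $i$ in the support, $|\delta_i|\le s_i/2$ and $s_i\ge50|g_i|\ge50$. So every $t$ within $2|g_i|$ of the segment from $n_i$ to $\hat n_i$ lies in $[s_i/3,2s_i]$. On that interval, (1) gives
$$f_i''(t)\le9h_i,\qquad |f_i''(t)-h_i|\le Ch_i\,|t-s_i|/s_i .$$

In particular, the points $\hat n\pm2g$ lie in $\Omega$, in the class of $\hat n$. By the minimality of $\hat n$,
$$0\le F(\hat n\pm2g)-F(\hat n)\le\pm2\gamma_g(\hat n)+18V_g,$$
so $|\gamma_g(\hat n)|\le9V_g$.

If $\delta_i\ne0$ and $t$ lies between $n_i$ and $\hat n_i$, then $|t-s_i|\le2|\delta_i|$. Integrating the bound on $|f_i''-h_i|$ and using (7), we get
$$|f_i'(n_i)-f_i'(\hat n_i)-h_i\delta_i|\le Ch_i\delta_i^2/s_i\le Ce_i/s_i .$$
Therefore
$$|\gamma_g(n)-\eta_g|\le9V_g+C\sum_i\frac{|g_i|\,e_i}{s_i}.$$
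Multiply by $c_g$ and sum. Since $\psi$ is 1-Lipschitz, (8) and (11) show that these circuits cost at most $9r+CQ$. □

*Proof of Theorem 2.* Take expectations in (6). By Lemmas 1, 4 and 5,
$$\|\mathbb E[n]-n^*\|_{\mathcal C}\le3r+Ckr+Ck\big(r+\mathbb E[Q]\big),$$
and $\mathbb E[Q]\le2r$ by Lemma 2. □

**Consequences for EM.** Let $\ell(p)$ be the log-likelihood of the data under the individual model $p$. Let $\tilde\ell(p)=-\min_PF_0$, with $\lambda=p$. MAP-EM alternately minimizes $F_0$ over the table and over the parameters, so it is an ascent method for $\tilde\ell$.

**Corollary 1.** *For any two individual models $p,p'$ with the same support, and all $M$ and $y$,*
$$\Big|\big(\ell(p)-\ell(p')\big)-\big(\tilde\ell(p)-\tilde\ell(p')\big)\Big|\le K\max_j\Big|\log\frac{p_j}{p_j'}\Big| ,$$
*where the maximum is over the common support.*

*Proof.* Up to a constant that does not depend on $p$, we have $\ell=\log\sum_{n\in\Omega}e^{-F(n)}$. As a function of $\log\lambda$, this has gradient $\mathbb E[n]$. The function $-\min_PF_0$ is a maximum of affine functions of $\log\lambda$ over a compact set, with a unique maximizer, so its gradient is $n^*$.

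Rescaling $\lambda$ changes neither gradient, because the total is fixed at $M$. So Theorem 3 bounds their difference everywhere. Integrate along the segment from $\log p'$ to $\log p$. □

Log-likelihood ratios between fixed models are typically of order $M$, and the error here is bounded. For models whose log-probabilities differ by $O(M^{-1/2})$, the usual scale of statistical uncertainty, the error tends to zero uniformly over all data sets.

## 6. Tightness

The next result shows that Theorem 2 is close to optimal for each design separately.

**Theorem 4.** *Let $A$ be an integer matrix with distinct columns, a kernel of dimension $r\ge1$, and the all-ones vector in its row space. With exact observations, every norm satisfies*
$$\frac18\max_g\|g\|\ \le\ \sup_{\lambda\ge0,\ b}\big\|\mathbb E[n]-n^*\big\|\ \le\ C\,r\max_g\|g\|,$$
*where $g$ ranges over the circuits and $(\lambda,b)$ over the feasible instances.*

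*Proof.* The upper bound is Theorem 2. For the lower bound, split a circuit into its positive and negative parts, $g=g^+-g^-$. The two parts have the same sum $q$. We have $q\ge2$, because the columns are distinct.

Give positive rates only to the support of $g$, and take $b=Ag^+$. Then
$$P=\{g^-+tg:0\le t\le1\}.$$
The entries of $g$ are relatively prime, so the two endpoints are the only integer points.

Put $u=\sum_{j:\,g_j\neq0}g_j\log\lambda_j$, which can take any real value. Write $\mathbb E[n]=g^-+\bar t g$ and $n^*=g^-+t^*g$. Comparing the weights of the two endpoints, and setting the derivative of $F_0$ to zero, gives
$$\log\frac{\bar t}{1-\bar t}=u+\kappa,\qquad\qquad \log\frac{t^*}{1-t^*}=\frac{u+\kappa'}q,$$
where $\kappa$ and $\kappa'$ depend only on $g$.

As $u+\kappa$ goes from $-3$ to $3$, the value $\bar t$ increases by $\tanh(3/2)>0.9$. The value $t^*$ increases by at most $\tanh(3/4)<0.64$. So $|\bar t-t^*|>1/8$ at one of the two ends. □

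**Dependence on Dimension.** The factor $r$ cannot be removed. Take $r$ independent $2\times2$ tables with fixed margins. Every circuit has $\|g\|_1=4$, and applying the construction above to each table gives an $\ell_1$ error of at least $r/2$.

**The Star.** Set the right-hand sides of the doubling system (4) to zero. Its solutions then form a line, on which $a_{t+1}=-2a_t$. After adding the null type to make the total zero, we obtain a circuit with an entry $2^m$, in a star with $L=3m+2$. Theorem 4 then gives an error of at least $2^{m-3}$. Theorem 3, with $T=3$ and $d\le3L$, gives an error of at most $2^{O(L)}$. So the worst-case error of the relaxation on the star is $2^{\Theta(L)}$, with no complexity assumption.

**Other Noise Models.** Log-concave noise is enough to make the relaxation convex, but it is not enough for Theorem 2. Let a count be $\mathrm{Binomial}(M,1/2)$ with $M$ even, and suppose we observe only that it is at least $M/2$. This likelihood is log-concave. The relaxation returns $M/2$, while the posterior mean is $M/2+\Theta(\sqrt M)$ by the central limit theorem. Some regularity condition such as admissibility is therefore necessary.

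## 7. Conclusion

We proved that the convex relaxation of MAP inference recovers the posterior mean of any CGM up to a number of individuals that depends only on which counts are observed. This gives a guarantee for its use in the E step that is uniform over models, population sizes and data. The error is governed by the circuits of the design, just as the distance between integer and fractional optima is in integer programming. On the four-node star, its exponential dependence on $L$ is unavoidable for every polynomial-time algorithm unless P=NP.

Our constant is a worst case over all individual models, and it is too large to give a numerical guarantee at the problem sizes in the experiments of Sheldon et al. (2013). We have not determined how much smaller it is for restricted families such as Markov chains.
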